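# A Cube-Root Barrier for the Covariance of Longitudinal Data Near the Cut Locus

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Convergence rates for sparsely observed curves on a Riemannian manifold are usually derived under conditions that keep the data away from the cut locus of the Fréchet mean. We determine what is possible without such a condition, on every compact connected manifold without boundary. Each of $n$ subjects is seen at $m\ge2$ random times, the responses lie on curves with $\beta\ge2$ uniformly bounded derivatives, and the Fréchet function grows quadratically. The targets are the Fréchet mean and the covariance of the recorded responses.

For $m\le(n/\log n)^{1/4}$, the minimax uniform rate for the covariance is $\{\log n/(nm^2)\}^{1/3}$, whatever the value of $\beta$. This is the rate that Dai, Lin and Müller obtained away from the cut locus. It survives the removal of their condition, and no amount of smoothness then improves it. For fixed $m$, the exponent $1/3$ is optimal even without measurement errors.

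The mean behaves differently. Although it need not be differentiable, for $m\le(n/\log n)^{1/(2\beta)}$ its minimax uniform rate is the Euclidean rate $\{\log n/(nm)\}^{\beta/(2\beta+1)}$. Both rates are attained by smoothing each spatial scale of the data with its own bandwidth.

KEYWORDS: Covariance Function, Cut Locus, Fréchet Mean, Functional Data Analysis, Minimax Lower Bound, Sparse Designs.

## 1. INTRODUCTION

Random curves on a manifold are commonly summarized by their Fréchet mean curve and by the covariance of their Riemannian logarithms at that curve (Dai and Müller, 2018). In longitudinal studies each curve is seen only a few times, so both summaries are estimated by pooling subjects (Yao et al., 2005; Zhang and Wang, 2016). Dai, Lin and Müller (2018), henceforth DLM, carried this program over to manifolds, building on local Fréchet regression (Petersen and Müller, 2019). For twice differentiable paths and sparse designs, their uniform rates are $\{\log n/(nm)\}^{2/5}$ for the mean and $\{\log n/(nm^2)\}^{1/3}$ for the covariance.

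The second rate appears to leave much room for improvement. In linear spaces, smooth paths give a covariance with mixed derivatives, which can be estimated at nearly the rate for a function of one variable (Cai and Yuan, 2010). Chang and Hu (2026) proved minimax results of this type on manifolds, for integrated loss and a sufficiently smooth mean, and also obtained minimax uniform rates for the mean. Their exponents approach $1/2$ as the smoothness grows.

These manifold results all exclude the cut locus. Condition (X1) of DLM keeps the paths a fixed distance from the cut locus of the mean. Shao et al. (2022) confine the data to a geodesically convex set, and Chang and Hu (2026) to a set on which the loss is smooth and strongly convex. For angular data, an arbitrarily small fraction of subjects that pass the direction opposite to the mean violates all three conditions. For a single distribution, the role of the cut locus has been studied by Le and Barden (2014), Hotz and Huckemann (2015) and Hotz et al. (2022). Those papers do not address sparsely observed curves.

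We make three contributions, under uniform bounds on the derivatives of the paths and quadratic growth of the Fréchet function.

(1) We show that without a cut locus condition, the sparse covariance rate of DLM is a minimax lower bound, logarithm included, on every closed manifold and at every smoothness. For fixed $m$, the bound holds for error-free data up to a logarithmic factor. For growing $m$, the construction uses errors whose scale varies with subject and time.

(2) We construct an estimator that attains this rate with no assumption on the support or the density of the data.

(3) We show that the mean has no such barrier. It can have corners even when all paths are geodesics, and yet it can be estimated at the rate for a function as smooth as the paths.

The upper bounds rest on the fact that a Fréchet mean, being a minimizer, limits how irregular the logarithm map can be near the data. The expected oscillation of that map at scale $\delta$ is always $O(\delta)$. This is a quantitative form of the theorem of Le and Barden (2014), and an analogue of the antipodal density bound of Hotz and Huckemann (2015) on the circle.

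The same order explains the lower bound. A fraction of order $\delta$ of the subjects may come close to the cut locus during two time windows of length $\delta$. The sides on which they pass change the covariance by order $\delta$. Information about the dependence between the two sides comes from pairs of visits in these windows, and there are only about $nm^2\delta^3$ such pairs.

## 2. METHODOLOGY

### 2.1. Statistical Model

Let $\mathcal M\subset\mathbb R^D$ be a smooth, compact, connected submanifold without boundary, of dimension $d_0\ge1$, with the induced metric and geodesic distance $d$. We write $|\cdot|$ for Euclidean and Frobenius norms. Fix a Borel choice of a minimizing geodesic $\gamma:[0,1]\to\mathcal M$ from $p$ to $x$, and set $\mathrm{Log}_px=\gamma'(0)$.

Let $\xi_i$ be i.i.d. subject effects, $\varepsilon_{ij}$ i.i.d. errors, and $T_{ij}$ i.i.d. times with density $f$ on $[0,1]$. The three families are independent, and the first two take values in arbitrary spaces. The data are
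$$
(T_{ij},Y_{ij}),\qquad Y_{ij}=X_{ij}(T_{ij}),\qquad i\le n,\quad j\le m,
$$
where $m\ge2$ and the curve $X_{ij}:[0,1]\to\mathcal M$ is an unknown measurable function of $(\xi_i,\varepsilon_{ij})$. The model is *error-free* if $X_{ij}$ depends only on $\xi_i$.

Write $X=X_{11}$, $X'=X_{12}$ and $M(p,t)=\mathbb E\,d^2(p,X(t))$. The targets are
$$
\mu(t)=\arg\min_{p\in\mathcal M}M(p,t),\qquad
\Gamma(s,t)=\mathbb E\big[\mathrm{Log}_{\mu(s)}X(s)\,\{\mathrm{Log}_{\mu(t)}X'(t)\}^{\mathrm T}\big].
$$
By Lemma 5 below, the minimizing geodesic from $\mu(t)$ to $X(t)$ is almost surely unique for each $t$. Thus $\Gamma$ is well defined without a cut locus condition.

In the error-free model these are the targets of DLM. They also agree with those targets under additive tangent errors, provided that the errors preserve the Fréchet mean and do not carry observations across its cut locus. We do not consider deconvolution of errors that alter the targets.

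### 2.2. Estimation

For an integer $\beta\ge2$, put
$$
r_0=\Big(\frac{\log n}{n}\Big)^{1/2},\qquad
r_1=\Big(\frac{\log n}{nm}\Big)^{\beta/(2\beta+1)},\qquad
r_2=\Big(\frac{\log n}{nm^2}\Big)^{1/3}.
$$
For the mean we discard all but the first $\lfloor(n/\log n)^{1/(2\beta)}\rfloor$ observations of each subject, and for the covariance all but the first $\lfloor(n/\log n)^{1/4}\rfloor$. Let $\bar r_k$ be $r_k$ computed with the retained number of visits, so that $\bar r_k\asymp r_k+r_0$ for $k=1,2$.

*Spatial scales.* Let $\delta_l=2^{-l}$. Let $K\ge0$ be smooth, equal to one on $[0,1/2]$ and zero on $[1,\infty)$. Define
$$
S_l\psi(x)=\frac{\int_{\mathcal M}K(|x-y|/\delta_l)\psi(y)\,dy}{\int_{\mathcal M}K(|x-y|/\delta_l)\,dy}.
$$
For a function on $\mathcal M^2$, $S_l$ acts in both arguments. Put $\Delta_0=S_0$ and $\Delta_l=S_l-S_{l-1}$ for $l\ge1$.

*Smoothing in time.* Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells. Let $\hat\Pi_h\psi$ be the cellwise least squares fit of a polynomial of degree less than $\beta$ to the points $(T_{ij},\psi(Y_{ij}))$.

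For $\psi$ on $\mathcal M^2$, use the product of the partitions for $h$ and $h'$. Let $\hat\Pi_{h,h'}\psi$ be the cellwise least squares fit in the span of $1,s,t,st$ to the points $((T_{ij},T_{ij'}),\psi(Y_{ij},Y_{ij'}))$, $j\ne j'$. Fits with a singular design are set to zero.

Estimate $\mathbb E\psi(X(t))$ and $\mathbb E\psi(X(s),X'(t))$ by
$$
\hat E_t\psi=\sum_{l\ge0:\ \delta_l\ge\bar r_1}(\hat\Pi_{h_l}\Delta_l\psi)(t),
$$
$$
\hat E_{s,t}\psi=\sum_{l\ge0:\ \delta_l\ge\bar r_2}\big\{(\hat\Pi_{b_l,b_l'}+\hat\Pi_{b_l',b_l}-\hat\Pi_{b_l,b_l})\Delta_l\psi\big\}(s,t),
$$
with bandwidths
$$
h_l=\bar r_1^{1/\beta}\delta_l^{1-1/(2\beta)},\quad b_l=\delta_l\theta_l,\quad b_l'=\delta_l\theta_l^2,\quad
\theta_l=(\bar r_2/\delta_l)^{1/4}\max(\delta_l,\bar r_2/\delta_l)^{1/24}.
$$
The telescoping over scales follows the principle of multilevel Monte Carlo (Giles, 2008). The three-term combination is the blending construction of approximation theory (Gordon, 1971).

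Let $\mathcal N$ be an $n^{-1}$-net of $\mathcal M$ with $O(n^{d_0})$ points. For $s,t\in\{0,1/n,\dots,1\}$, set
$$
\hat\mu(t)\in\arg\min_{p\in\mathcal N}\hat E_t\,d^2(p,\cdot),\qquad
\hat\Gamma(s,t)=\hat E_{s,t}\Psi_{\hat\mu(s),\hat\mu(t)},
$$
where $\Psi_{p,q}(x,y)=\mathrm{Log}_px\,(\mathrm{Log}_qy)^{\mathrm T}$ is treated entrywise. At other times we use the nearest grid point.

## 3. ASYMPTOTIC PROPERTIES

Fix $\beta\ge2$, $B>0$ and $0<\kappa\le1/2$. We use the following conditions.

**(A1)** The design density $f$ is fixed, and bounded away from zero and infinity.

**(A2)** Almost surely, $X$ is $\beta$ times continuously differentiable, and $|X^{(j)}(t)|\le B$ for $1\le j\le\beta$ and all $t$.

**(A3)** $M(p,t)-M(\mu(t),t)\ge\kappa\,d^2(p,\mu(t))$ for all $p$ and $t$.

For $\beta=2$, (A2) is a uniform version of the path condition of DLM. Condition (A3) replaces their uniqueness and Hessian conditions, since $M(\cdot,t)$ need no longer be twice differentiable.

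Let $\mathcal P$ be the class of models satisfying (A1)–(A3), and let $\mathcal P_0$ be its error-free subclass. Positive constants $c,C$ may depend on $\mathcal M,\beta,B,\kappa$ and $f$. They do not depend on $n$ or, unless stated, on $m$. All statements are for sufficiently large $n$, and infima are over all estimators.

**Theorem 1.** *For every model in $\mathcal P$, with probability at least $1-1/n$,*
$$
\sup_td(\hat\mu(t),\mu(t))\le C(r_1+r_0).
$$
*Conversely,*
$$
\inf_{\tilde\mu}\sup_{\mathcal P}\Pr\Big\{\sup_td(\tilde\mu(t),\mu(t))\ge cr_1\Big\}\ge\tfrac12 .
$$

The lower bound is the classical one for regression (Stone, 1982). The new part is the upper bound, which requires neither a cut locus condition nor smoothness of $\mu$. For $\beta=2$ it is the rate of DLM.

**Theorem 2.** *For every model in $\mathcal P$, with probability at least $1-1/n$,*
$$
\sup_{s,t}|\hat\Gamma(s,t)-\Gamma(s,t)|\le C(r_2+r_0).
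$$

This rate does not improve with $\beta$. Our main result shows that the term $r_2$ cannot be improved.

**Theorem 3.** *For every $\mathcal M$ as in Section 2.1 and every $\beta\ge2$, the following hold.*

*(i) For all $m\ge2$,*
$$
\inf_{\tilde\Gamma}\sup_{\mathcal P}\Pr\Big\{\sup_{s,t}|\tilde\Gamma(s,t)-\Gamma(s,t)|\ge c\Big(\frac{\log n}{nm^2}\Big)^{1/3}\Big\}\ge\tfrac12 .
$$

*(ii) For fixed $m\ge2$, with $c$ depending also on $m$,*
$$
\inf_{\tilde\Gamma}\sup_{\mathcal P_0}\Pr\Big\{\sup_{s,t}|\tilde\Gamma(s,t)-\Gamma(s,t)|\ge c\,n^{-1/3}(\log n)^{(3-m)/3}\Big\}\ge\tfrac12 .
$$

*Both bounds remain true if the estimator is given $\mu$ and the law of $X(t)$ for every $t$.*

Over $\mathcal P$, the results separate into three ranges of $m$.

1. If $m\le(n/\log n)^{1/(2\beta)}$, the minimax rates are exactly $r_1$ for the mean and $r_2$ for the covariance.
2. If $(n/\log n)^{1/(2\beta)}<m\le(n/\log n)^{1/4}$, the mean is estimable at the nearly parametric rate $r_0$, while the minimax rate for the covariance is still $r_2$.
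3. For larger $m$, both are estimable at rate $r_0$. We do not claim that the logarithm in $r_0$ is necessary.

In particular, the covariance reaches the rate $r_0$ only when $m\gtrsim(n/\log n)^{1/4}$, the transition point found by DLM, however smooth the curves are. Over $\mathcal P_0$, the covariance bounds match exactly for $m=2$, and up to a power of $\log n$ for every fixed $m$. The lower bounds concern the uniform loss used by DLM, and we make no assertion about integrated loss.

## 4. THE ROLE OF THE CUT LOCUS

### 4.1. Data Separated from the Cut Locus

The barrier in Theorem 3 disappears under condition (X1) of DLM, already for $\beta=2$. The following bound is enough to show this and is not meant to be sharp.

**Proposition 4.** *Assume (A1)–(A3) and fix $m\ge2$. Suppose that, almost surely, $X(t)$ has distance at least $\epsilon_0>0$ from the cut locus of $\mu(t)$ for all $t$. Then $\Gamma$ can be estimated with uniform error $O_P\{(\log n/n)^{4/11}\}$, uniformly over such models.*

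### 4.2. A Mean Curve with a Corner

The next example shows why the estimator of DLM has to be modified. Let $\mathcal M=\mathbb R/2\pi\mathbb Z$, let $U$ be uniform on $[1/2,3/2]$, and fix a small $\epsilon>0$. With probability $\epsilon$, let $X(t)=\pi+t-U$. Otherwise let $X(t)=-\epsilon(\pi+t-1)/(1-\epsilon)$. Every path is a geodesic.

With $a=2\pi\epsilon$, for $p$ near zero,
$$
\mathbb E\,\mathrm{Log}_pX(t)=-p-a(t-p-\tfrac12)_+ .
$$
This function of $p$ has slope at most $a-1$, and $M(\cdot,t)$ is uniformly within $O(\epsilon)$ of $d^2(\cdot,0)$. Hence (A3) holds for small $\epsilon$, and
$$
\mu(t)=-\frac{a}{1-a}\,(t-\tfrac12)_+ .
$$

Under a uniform design, consider local linear Fréchet regression at $t=1/2$, with a symmetric probability kernel $K_0$ on $[-1,1]$ and bandwidth $h<1/2$. Its population version solves $p=-a\int K_0(u)(hu-p)_+\,du$, so
$$
|p|\ge ah\int K_0(u)u_+\,du .
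$$
The bias is of order $h$ rather than $h^2$. Nevertheless, Theorem 1 applies to this model for every $\beta$.

## APPENDIX

### Proofs of Main Results

Write $F(p,x)=d^2(p,x)/2$. Let $\mathcal G(p,x)\subset\mathbb R^{2D}$ be the set of pairs $(v,\nu)=(\gamma'(0),\gamma'(1))$ over all minimizing geodesics $\gamma:[0,1]\to\mathcal M$ from $p$ to $x$. Define
$$
\omega_\delta(p,x)=\operatorname{diam}\bigcup\{\mathcal G(p',x'):d(p,p')\le\delta,\ d(x,x')\le\delta\}.
$$
This function is bounded and upper semicontinuous. Geodesic and Euclidean distances on $\mathcal M$ are comparable.

We use two standard facts. If $(v,\nu)\in\mathcal G(p,x)$ and $(v',\nu')\in\mathcal G(p',x')$, then
$$
F(p',x')\le F(p,x)-\langle v,p'-p\rangle+\langle\nu,x'-x\rangle+C(|p'-p|^2+|x'-x|^2),\tag{1}
$$
$$
|\nu-\nu'|\le C(|v-v'|+|p-p'|),\qquad |v-v'|\le C(|\nu-\nu'|+|x-x'|).\tag{2}
$$
Inequality (1) is the semiconcavity of the squared distance (cf. Cordero-Erausquin et al., 2001). For small displacements, project the path $\gamma(\tau)+(1-\tau)(p'-p)+\tau(x'-x)$ onto $\mathcal M$ and expand its energy by the first variation formula. Other displacements are covered by enlarging $C$. Inequalities (2) hold because the geodesic flow is Lipschitz on compact sets.

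We also use Fano's inequality (Tsybakov, 2009) in the following form. If $G\ge16$ and $\mathrm{KL}(\mathbb P_g,\mathbb P_0)\le\frac14\log G$ for $g=1,\dots,G$, then every rule for identifying $g$ errs with probability at least $1/2$ under some $\mathbb P_g$. Lemmas 5–8 are proved in the next subsection.

**Proof of Theorem 1.** For $p\ne\mu(t)$, put
$$
\psi_{p,t}=\frac{F(p,\cdot)-F(\mu(t),\cdot)}{d(p,\mu(t))}.\tag{3}
$$
By Lemma 6, Lemma 8 applies to this function. Take a union bound over the polynomially many $p\in\mathcal N$ and grid times $t$. For any fixed $A$, with probability at least $1-n^{-A}$,
$$
\big|\hat E_t\{d^2(p,\cdot)-d^2(\mu(t),\cdot)\}-\{M(p,t)-M(\mu(t),t)\}\big|\le C\bar r_1\,d(p,\mu(t))
$$
for all of them. Compare $\hat\mu(t)$ with the net point nearest to $\mu(t)$. Since $M(\cdot,t)$ is Lipschitz, (A3) gives
$$
\kappa\,d^2(\hat\mu(t),\mu(t))\le C/n+C\bar r_1\,d(\hat\mu(t),\mu(t)).
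$$
Hence $d(\hat\mu(t),\mu(t))\le C\bar r_1$ on the grid. By Lemma 6, $\mu$ is Lipschitz, so the bound extends to all $t$.

For the lower bound, let $\gamma$ be a unit speed geodesic and let $\varepsilon_{ij}$ be uniform on a short interval $[-\lambda,\lambda]$. Choose $\chi\in C_c^\infty(-\lambda,\lambda)$ with $\mathbb E\chi(\varepsilon_{ij})=1$. For a small function $w$, put
$$
X_{ij}(t)=\gamma\{\varepsilon_{ij}+w(t)\chi(\varepsilon_{ij})\}.
$$
For small $\lambda$, the function $M(\cdot,t)$ is uniformly close to $d^2(\cdot,\gamma(0))$, and is $C^2$-close to it on a fixed ball about $\gamma(0)$. Its gradient vanishes at $\gamma(w(t))$. Thus (A3) holds and $\mu=\gamma\circ w$.

The map $u\mapsto u+w(t)\chi(u)$ is a diffeomorphism of $[-\lambda,\lambda]$. The law of $X(t)$ therefore has density $1+O(|w(t)|)$ with respect to its law for $w=0$.

Let $h=r_1^{1/\beta}$. Take for $w$ any one of $G=\lfloor1/h\rfloor$ disjoint smooth bumps of width $h$ and height $\alpha h^\beta$. For small $\alpha$, (A2) holds, and the divergence from the model $w=0$ is at most
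$$
C\alpha^2nmh^{2\beta+1}=C\alpha^2\log n\le\tfrac14\log G .
$$
The mean curves are $\alpha r_1$ apart, so Fano's inequality applies. ∎

**Proof of Theorem 2.** Since $r_1\le r_2^{3/5}r_0^{2/5}$, we have $\bar r_1\le C\bar r_2$. By the preceding proof, $\sup_td(\hat\mu(t),\mu(t))\le C_1\bar r_2$ with probability at least $1-n^{-2}$, for some $C_1\ge1$.

Fix grid times $s,t$, and points $p,q\in\mathcal N$ within $C_1\bar r_2$ of $\mu(s),\mu(t)$ respectively. For $\delta\ge\bar r_2$, the oscillation of $\Psi_{p,q}$ on the product of the $\delta$-balls about $X(s)$ and $X'(t)$ is at most
$$
C\{\omega_{C_1\delta}(\mu(s),X(s))+\omega_{C_1\delta}(\mu(t),X'(t))\}.
$$
By Lemma 5(i), this has expectation at most $C\delta$. The same lemma gives
$$
|\mathbb E\Psi_{p,q}(X(s),X'(t))-\Gamma(s,t)|\le C\bar r_2 .
$$
Lemma 8 and a union bound now yield $|\hat E_{s,t}\Psi_{p,q}-\Gamma(s,t)|\le C\bar r_2$ for all such $s,t,p,q$ simultaneously, with probability at least $1-n^{-2}$. We may therefore substitute $p=\hat\mu(s)$ and $q=\hat\mu(t)$. By Lemma 6, $\Gamma$ is Lipschitz, which covers times off the grid. ∎

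**Proof of Theorem 3.** We prove both parts together. In part (i), let $Q=1$ and $\delta=r_2$. In part (ii), let $Q=m$ and $\delta=n^{-1/3}(\log n)^{(3-m)/3}$. Put $G=\lfloor\delta^{-1/(\beta+2)}\rfloor$, so that $\log G\ge c\log n$. Three small constants $\lambda,\eta,\alpha$ will be chosen in this order. No constant $C$ below depends on $\alpha$.

*Step 1: two sides of the cut locus.* Let $p_0,x_*$ realize the diameter $\ell$ of $\mathcal M$. Berger's lemma (do Carmo, 1992, Chapter 13) states that for each $u\in T_{p_0}\mathcal M$, some minimizing geodesic from $p_0$ to $x_*$ satisfies $\langle\gamma'(0),u\rangle\ge0$. Hence there are two such geodesics $\gamma_\pm$, with endpoint velocities $(v_\pm,\nu_\pm)$ and $v_+\ne v_-$.

Use the chart $\varphi(z)=\mathrm{Exp}_{x_*}(\lambda z)$, $|z|<2$. Put $z_\pm=\varphi^{-1}(\gamma_\pm(1-\delta))$, so that $|z_\pm|\le C\delta$.

Suppose that $x=\varphi(z)$ with $|z-z_+|\le\eta\delta$, and let $(v,\nu)\in\mathcal G(p_0,x)$. With constants independent of $\eta$,
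$$
F(p_0,x_*)-F(p_0,x)\ge\ell^2\delta-C(\eta+\delta)\delta,\qquad |x_*-x-\delta\nu_+|\le C(\eta+\delta)\delta .
$$
By (1), $\langle\nu,\nu_+\rangle\ge\ell^2-C(\eta+\delta)$. Since $|\nu|\le\ell=|\nu_+|$, it follows that $|\nu-\nu_+|^2\le C(\eta+\delta)$. The same argument applies at $z_-$. By (2), for small $\eta$ and large $n$,
$$
|\mathrm{Log}_{p_0}\varphi(z)-v_\pm|\le\tfrac14|v_+-v_-|\qquad\text{whenever }|z-z_\pm|\le\eta\delta.\tag{4}
$$

*Step 2: the models.* Choose $z_0$ with $|z_0|\le1/2$ such that $\varphi(z_0)$ is an interior point of $\gamma_+$. Then $F$ is smooth near $(p_0,\varphi(z_0))$. Let $\chi_1,\chi_2:[0,1]\to[0,1]$ be smooth, with disjoint supports, and equal to one on $[0,1/3]$ and $[2/3,1]$ respectively. For $g=1,\dots,G$, define the nodes $t_{1g}=g/(3G)$ and $t_{2g}=1-t_{1g}$.

A subject belongs to each of the groups $g=1,\dots,G$ with probability $\alpha\delta$. In group $g$ it receives fair signs $\sigma_1,\sigma_2$, and its curve is $\varphi(Z(t))$, where
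$$
Z(t)=z_0+\sum_{a=1}^2\chi_a(t)\{Z_a(t)-z_0\},
$$
$$
Z_a(t)=z_{\sigma_a}+\eta\delta U_{a0}+\frac1{2Q}\sum_{k=1}^Q(t-t_{ag})^kU_{ak}.
$$
The $U_{ak}$ are i.i.d. and independent of the group and the signs. Their density is the square of a nonnegative smooth function with compact support in the unit ball of $\mathbb R^{d_0}$. In part (i) they are drawn afresh at every visit. In part (ii) they are drawn once per subject, so that the model is error-free.

For large $n$ we have $|Z|<1$, and the derivatives of $Z$ are bounded in terms of $Q$ and $\beta$. These curves therefore satisfy (A2) when $\lambda$ is small.

Every remaining subject follows one deterministic curve $\mathrm{Exp}_{p_0}w(t)$. Choose the values of $w$ at the $2G$ nodes so that
$$
\mathbb E\,\mathrm{Log}_{p_0}X(t_{ag})=0.\tag{5}
$$
These values are $O(\delta G)$. Interpolating them with disjoint smooth bumps of width of order $1/G$ gives $\|w\|_{C^\beta}\le C\delta G^{\beta+1}\le C/G$. Hence this curve also satisfies (A2) for large $n$.

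Under $P_0$, the two signs are independent in every group. Under $P_g$, they are equal in group $g$ and independent in the other groups. Each $X(t)$ involves at most one sign. All these models therefore have the same one-time marginals, the same $w$ and the same $\mu$.

*Step 3: verification of (A3).* Take a small geodesically convex ball $\mathcal B$ about $p_0$ and a constant $c_0>0$ with two properties. First, $\operatorname{Hess}F(\cdot,x)\ge3/4$ on $\mathcal B$ for $x$ near $p_0$. Second, $F$ is smooth near $\bar{\mathcal B}\times\varphi(\{|z-z_0|\le2c_0\})$. Put
$$
F_{g,t}(p)=\mathbb E\{F(p,X(t))\mid\text{group }g\}.
$$

If $\chi_1(t),\chi_2(t)\le c_0$, then $F_{g,t}$ has bounded Hessian on $\mathcal B$. If $\chi_a(t)>c_0$, then $Z(t)$ has a smooth density $\rho$ in group $g$. Differentiating the convolution factor from either $U_{a0}$ or $U_{a1}$ gives
$$
\|\nabla\rho\|_{L^1}\le\frac{C}{\delta+|t-t_{ag}|}.\tag{6}
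$$
The same bound holds conditionally on the signs. By Lemma 5(ii), the gradient of $F_{g,t}$ is Lipschitz with a constant of this order.

All but at most one of the nodes are at distance at least $1/(6G)$ from $t$. The gradient of $\alpha\delta\sum_gF_{g,t}$ on $\mathcal B$ thus has supremum and Lipschitz constant at most
$$
C\alpha(1+\delta G^2)\le C\alpha .
$$
For small $\alpha$ and large $n$, the function $M(\cdot,t)/2$ is consequently $1/2$-strongly geodesically convex on $\mathcal B$.

Moreover, $M(p,t)\to d^2(p,p_0)$ uniformly, because $\delta G\to0$. Its minimizer is therefore unique and tends to $p_0$ uniformly in $t$. Condition (A3) with $\kappa=1/2$ follows from strong convexity inside $\mathcal B$, and from uniform convergence outside $\mathcal B$. By (5), $\mu(t_{ag})=p_0$ at every node.

*Step 4: separation.* Let $\Gamma_g$ be the covariance under $P_g$, and put
$$
u_{ag}(t)=\mathbb E_0\{\sigma_a\mathrm{Log}_{p_0}X(t)\mid\text{group }g\}.
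$$
Given the signs, $Z_1$ and $Z_2$ are independent. Hence
$$
(\Gamma_g-\Gamma_0)(t_{1g'},t_{2g'})=\alpha\delta\,u_{1g}(t_{1g'})\,u_{2g}(t_{2g'})^{\mathrm T}.
$$
By (4), $|u_{ag}(t_{ag})|\ge|v_+-v_-|/4$. If $g'\ne g$, changing $\sigma_a$ translates the conditional density of $Z(t_{ag'})$ by $O(\delta)$, so (6) gives $|u_{ag}(t_{ag'})|\le C\delta G\to0$. Thus $\Gamma_1,\dots,\Gamma_G$ are pairwise at uniform distance at least $c\alpha\delta$.

*Step 5: information.* Reveal the group of each subject, which can only increase divergences. Condition on membership of group $g$ and on the visit times, and let $J_a=\{j:\chi_a(T_j)>0\}$.

Let $\mathbb Q_{a,\pm}$ be the law of the responses indexed by $J_a$, given $\sigma_a=\pm1$. Write their densities with respect to their average as $1\pm\pi_a$. Then
$$
\mathbb E_0(\pi_a^2\mid g,T)\le H_a^2:=\int\big(\sqrt{d\mathbb Q_{a,+}}-\sqrt{d\mathbb Q_{a,-}}\big)^2 .
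$$
Under $P_0$ the two blocks of responses are conditionally independent. The likelihood ratio of $P_g$ to $P_0$ is $1+\pi_1\pi_2$ in group $g$, and one elsewhere. Bounding the Kullback–Leibler divergence by the chi-squared divergence gives, for one subject,
$$
\mathrm{KL}(P_g,P_0)\le\alpha\delta\,\mathbb E(H_1^2H_2^2).\tag{7}
$$
Translating one $U_{ak}$ by $u$ changes its law by at most $C\min(1,|u|^2)$ in squared Hellinger distance. This distance is subadditive over products and does not increase under measurable maps.

In part (i), a change of $\sigma_a$ at visit $j$ is reproduced by translating that visit's $U_{a1}$ by $2(z_+-z_-)/(T_j-t_{ag})$. Therefore
$$
H_a^2\le C\sum_{j\in J_a}\min\{1,\delta^2/(T_j-t_{ag})^2\}.
$$
Each of these minima has expectation $O(\delta)$. As $J_1$ and $J_2$ are disjoint, $\mathbb E(H_1^2H_2^2)\le Cm^2\delta^2$.

In part (ii), $H_a=0$ if $J_a$ is empty. Otherwise consider the polynomial
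$$
u\mapsto1-\prod_{j\in J_a}\Big(1-\frac{u}{T_j-t_{ag}}\Big).
$$
It has degree at most $m$, vanishes at zero, and equals one at each $T_j-t_{ag}$, $j\in J_a$. Its coefficients are bounded by $2^m/\prod_{j\in J_a}|T_j-t_{ag}|$. Translating $U_{a1},\dots,U_{am}$ by $2m(z_+-z_-)$ times these coefficients reproduces the change of sign at all visits in $J_a$. Hence
$$
H_a^2\le C\min\Big\{1,\ \delta^2\prod_{j\in J_a}|T_j-t_{ag}|^{-2}\Big\}.
$$
For $k\ge1$,
$$
\int_{[0,1]^k}\min\Big\{1,\frac{\delta^2}{\prod_ju_j^2}\Big\}du
=\int_0^1\min\Big\{1,\frac{\delta^2}{y^2}\Big\}\frac{\log^{k-1}(1/y)}{(k-1)!}\,dy
\le C\delta\log^{k-1}(1/\delta).
$$
Summing over disjoint nonempty sets $J_1,J_2$ gives $\mathbb E(H_1^2H_2^2)\le C\delta^2\log^{m-2}(1/\delta)$.

In both parts, (7) and the choice of $\delta$ bound the divergence for $n$ subjects by $C\alpha\log n$. This is at most $\frac14\log G$ for small $\alpha$. Step 4 and Fano's inequality prove (i) and (ii). The final assertion holds because the models share their mean and their one-time marginals. ∎

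**Proof of Proposition 4.** For $p,q$ near $\mu(s),\mu(t)$ and $u,u'$ near $s,t$, the relevant pairs of points lie in a compact set on which $\mathrm{Log}$ is smooth. Thus $\mathbb E\Psi_{p,q}(X(u),X'(u'))$ is Lipschitz in $(p,q)$, and has bounded mixed derivatives of order up to two in each of $u,u'$.

Apply $\hat\Pi_{b,b^2}+\hat\Pi_{b^2,b}-\hat\Pi_{b,b}$ directly to $\Psi_{p,q}$. By (11) below, the bias is $O(b^4)$. Take $b=(\log n/n)^{1/11}$. By Lemma 7 with $\delta=1$, the stochastic error is $O[\{\log n/(nb^3)\}^{1/2}]=O(b^4)$. Substituting $\hat\mu$, as in the proof of Theorem 2, adds $O(r_1)=o(b^4)$. ∎

### Technical Lemmas

**Lemma 5.** *(i) If $p$ minimizes $\mathbb EF(\cdot,Y)$ for a random point $Y\in\mathcal M$, then*
$$
\mathbb E\,\omega_\delta(p,Y)\le C\delta\qquad\text{for all }\delta>0,
$$
*where $C$ depends only on $\mathcal M$. In particular, $\mathcal G(p,Y)$ is almost surely a singleton.*

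*(ii) Let $\varphi$ be a smooth chart on $\{|z|<2\}$, and let $Y=\varphi(Z)$, where $Z$ has a $C^1$ density $\rho$ supported in the unit ball. Then for all $p\in\mathcal M$ and $\delta>0$,*
$$
\mathbb E\,\omega_\delta(p,Y)\le C\delta(1+\|\nabla\rho\|_{L^1}),
$$
*where $C$ depends only on $\mathcal M$ and $\varphi$. The function $\mathbb EF(\cdot,Y)$ has gradient $-\mathbb E\,\mathrm{Log}_pY$, with Lipschitz constant at most $C(1+\|\nabla\rho\|_{L^1})$.*

*Proof.* As $\omega_\delta$ is bounded, we may assume that $\delta$ is small. For the selected $(v,\nu)\in\mathcal G(p,x)$, define
$$
D_{p,x}(q,y)=F(p,x)-\langle v,q-p\rangle+\langle\nu,y-x\rangle-F(q,y).
$$
Let $(v',\nu')\in\mathcal G(p',x')$, with $p',x'$ within $\delta$ of $p,x$. Put $\vartheta=|v'-v|+|\nu'-\nu|$, and let $q,y$ be within $O(\delta)$ of $p,x$. Apply (1) from $(p,x)$ to $(p',x')$, and then from $(p',x')$ to $(q,y)$. This gives
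$$
\begin{aligned}
D_{p,x}(q,y)&\ge\langle v'-v,q-p'\rangle-\langle\nu'-\nu,y-x'\rangle-O(\delta^2)\\
&\ge\langle v'-v,q-p\rangle-\langle\nu'-\nu,y-x\rangle-\vartheta\delta-O(\delta^2).
\end{aligned}\tag{8}
$$

Let $e$ range over an orthonormal basis of $T_p\mathcal M$ and its negatives. The vector $v'-v$ is within $C\delta$ of $T_p\mathcal M$. By (2), some $e$ satisfies $\langle v'-v,e\rangle\ge c_1\vartheta-C\delta$, where $c_1>0$ depends only on $\mathcal M$.

Set $q_e=\mathrm{Exp}_p(2\delta e/c_1)$. For this $e$, (8) gives $D_{p,x}(q_e,x)\ge\vartheta\delta-C\delta^2$. For the other $e$, (1) gives $D_{p,x}(q_e,x)\ge-C\delta^2$. Summing, and taking the supremum over $(v',\nu')$, we obtain
$$
\delta\,\omega_\delta(p,x)\le2\sum_eD_{p,x}(q_e,x)+C\delta^2
\le2\sum_e\{F(p,x)-F(q_e,x)\}+C\delta^2 .\tag{9}
$$
The last step uses $\sum_e(q_e-p)=O(\delta^2)$. Put $x=Y$ and take expectations. Each difference in the sum has nonpositive expectation, which proves (i).

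For (ii), exchange the roles of the two endpoints. With $x=\varphi(z)$, take $q=p$ and $y=\varphi(z\pm w_k)$ in (8). Here $w_1,\dots,w_{d_0}$ are the coordinate vectors, scaled to a sufficiently large constant times $\delta$. The derivative of $\varphi$ is uniformly nondegenerate on the closed unit ball. Using the second inequality in (2), and writing $u=F(p,\varphi(\cdot))$, the argument for (9) gives
$$
\delta\,\omega_\delta(p,\varphi(z))\le2\sum_k\{2u(z)-u(z+w_k)-u(z-w_k)\}+C\delta^2 .
$$
Since $u$ is Lipschitz, the integral of the $k$th summand against $\rho$ is
$$
\int\{u(z+w_k)-u(z)\}\{\rho(z+w_k)-\rho(z)\}\,dz\le C\delta^2\|\nabla\rho\|_{L^1}.
$$
This proves the bound on $\mathbb E\,\omega_\delta$, and hence the Lipschitz bound for $p\mapsto\mathbb E\,\mathrm{Log}_pY$.

Along any smooth curve $\gamma$, the function $F(\gamma(\tau),x)$ is Lipschitz. By (1), its derivative equals $-\langle\mathrm{Log}_{\gamma(\tau)}x,\gamma'(\tau)\rangle$ wherever it exists. Integrating and taking expectations identifies the gradient. ∎

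**Lemma 6.** *Assume (A2) and (A3). The function $\psi_{p,t}$ in (3) is bounded by $\operatorname{diam}\mathcal M$. For every $\delta>0$, its oscillation on the $\delta$-ball about $X(t)$ is bounded by a random variable with expectation at most $C\delta$. Moreover, $\mu$ and $\Gamma$ are Lipschitz, uniformly over $\mathcal P$.*

*Proof.* Boundedness follows from the triangle inequality. Write $\mu=\mu(t)$ and $u=d(p,\mu)$, and let $d(x,y)\le\delta$. Integrate the derivative of $F$ along a minimizing geodesic, either from $\mu$ to $p$ or from $x$ to $y$. This gives
$$
|F(p,y)-F(p,x)-F(\mu,y)+F(\mu,x)|\le\min(u,\delta)\,\omega_{u+\delta}(\mu,x).
$$
The oscillation is therefore at most $2\min(1,\delta/u)\,\omega_{u+\delta}(\mu,X(t))$. By Lemma 5(i), this has expectation at most $C\delta$.

Now take $p=\mu(t')\ne\mu(t)$. By (A3), the minimality of $\mu(t')$, and $d(X(t),X(t'))\le B|t-t'|$,
$$
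\kappa u^2\le2u\,\mathbb E\{\psi_{p,t}(X(t))-\psi_{p,t}(X(t'))\}\le Cu|t-t'| .
$$
Thus $\mu$ is Lipschitz. Lemma 5(i) then gives
$$
\mathbb E|\mathrm{Log}_{\mu(t)}X(t)-\mathrm{Log}_{\mu(t')}X(t')|\le C|t-t'| .
$$
Since logarithms are bounded, $\Gamma$ is Lipschitz. ∎

For $k\in\{1,2\}$ and $\mathbf t\in[0,1]^k$, let $\mathbf X(\mathbf t)$ denote $X(t_1)$ or $(X(t_1),X'(t_2))$ respectively. Let $\Pi_h$ be the $L^2(f)$ projection onto cellwise polynomials, of degree less than $\beta$ if $k=1$ and less than two if $k=2$. For $\mathbf h=(h_1,\dots,h_k)$, put $\Pi_{\mathbf h}=\bigotimes_a\Pi_{h_a}$. By (A1), these projections are uniformly bounded in the supremum norm on each cell.

**Lemma 7.** *Assume (A1), and let $1/n\le h_a\le1$. Let $W$ be the product cell containing $\mathbf t$. Suppose that $|\psi|\le C_0$, and that $\mathbb E|\psi(\mathbf X(\mathbf u))|\le C_0\delta$ for $\mathbf u\in W$, where $\delta\le1$. Put $R(\mathbf u)=\mathbb E\psi(\mathbf X(\mathbf u))$ and*
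$$
V=\frac{\log n}{n}\prod_{a=1}^k\Big(1+\frac1{mh_a}\Big),\qquad
V'=\frac{\log n}{n}\prod_{a=1}^k\Big(n^{1/20}+\frac1{mh_a}\Big).
$$
*For every $A>0$ there are $c,C$, depending also on $A$ and $C_0$, such that if $V'\le c$, then with probability at least $1-n^{-A}$,*
$$
|\hat\Pi_{\mathbf h}\psi(\mathbf t)-\Pi_{\mathbf h}R(\mathbf t)|\le C(\sqrt{\delta V}+V').
$$

*Proof.* Let $\zeta$ be a bounded function of the times and responses at $k$ distinct visits. Suppose that, given times in $W$, the expectation of $|\zeta|$ is at most $C\delta$. Let $\mathcal S_i$ be the sum of $\zeta$ over the ordered $k$-tuples of subject $i$ with times in $W$, divided by $|W|\,m!/(m-k)!$.

The number $N_i$ of these tuples satisfies
$$
\mathbb EN_i^2\le C\prod_amh_a(1+mh_a),
$$
as one sees by classifying pairs of tuples according to their shared visits. In a product of two values of $\zeta$, bound one factor by a constant and condition on the times. This gives
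$$
\mathbb E\mathcal S_i^2\le C\delta\prod_a\{1+1/(mh_a)\}.
$$

A binomial variable with mean $\lambda$ exceeds $x>\lambda$ with probability at most $(e\lambda/x)^x$. For any fixed $A'$, the number of visits in the $a$th side of $W$ is therefore at most $C(1+n^{1/20}mh_a)$, except with probability $n^{-A'}$. Outside these exceptional events,
$$
|\mathcal S_i|\le C\prod_a\{n^{1/20}+1/(mh_a)\}.
$$
Since always $|\mathcal S_i|\le Cn^2$, truncation at this level changes the mean by $O(n^{2-A'})$. For large $A'$, Bernstein's inequality gives
$$
\Big|n^{-1}\sum_i\mathcal S_i-\mathbb E\mathcal S_1\Big|\le C(\sqrt{\delta V}+V')\tag{10}
$$
with probability at least $1-n^{-A-1}$.

Let $\phi$ be the vector of fitted monomials, rescaled to $W$. Apply (10) with $\delta=1$ to the entries of $\phi\phi^{\mathrm T}$. By (A1) and $V\le V'\le c$, the normalized empirical Gram matrix $\hat H$ has a bounded inverse.

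Next apply (10) to the entries of $\phi\,(\psi-\Pi_{\mathbf h}R)$. They satisfy the hypotheses because $|\Pi_{\mathbf h}R|\le C\delta$ on $W$, and $\mathbb E\mathcal S_i=0$ by the definition of the projection. The error of the fit equals $\phi(\mathbf t)^{\mathrm T}\hat H^{-1}n^{-1}\sum_i\mathcal S_i$, which proves the claim. ∎

**Lemma 8.** *Assume (A1) and (A2). Fix $k\in\{1,2\}$ and $\mathbf t\in[0,1]^k$, and let $\psi$ be a Borel function on $\mathcal M^k$ with $|\psi|\le C_0$. Suppose that for every $\delta\ge\bar r_k$, the oscillation of $\psi$ on the product of $\delta$-balls about $\mathbf X(\mathbf t)$ is bounded by a random variable with expectation at most $C_0\delta$. Then for every $A>0$, with probability at least $1-n^{-A}$,*
$$
|\hat E_{\mathbf t}\psi-\mathbb E\psi(\mathbf X(\mathbf t))|\le C\bar r_k,
$$
*where $C$ depends also on $A$ and $C_0$.*

*Proof.* Write $r=\bar r_k$, and let $m$ denote the retained number of visits. Put $R_l(\mathbf u)=\mathbb E\Delta_l\psi(\mathbf X(\mathbf u))$.

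The kernel of $S_l$ integrates to one and is supported within distance $C\delta_l$ of the diagonal. Its $j$th derivative along a curve satisfying (A2) has $L^1$ norm at most $C\delta_l^{-j}$, for $j\le\beta$. For $l\ge1$, $\Delta_l$ annihilates constants, so we may subtract $\psi(\mathbf X(\mathbf t))$ from $\psi$ before applying these bounds. Whenever $\max_a|u_a-t_a|\le\delta_l$, we obtain
$$
\mathbb E|\Delta_l\psi(\mathbf X(\mathbf u))|\le C\delta_l,\qquad
|\partial_1^{j_1}\cdots\partial_k^{j_k}R_l(\mathbf u)|\le C\delta_l^{1-j_1-\dots-j_k}\quad(j_a\le\beta).
$$
For $l=0$, the same bounds follow from the boundedness of $\psi$.

By telescoping, the sum of $R_l(\mathbf t)$ over $\delta_l\ge r$ is within $Cr$ of $\mathbb E\psi(\mathbf X(\mathbf t))$. There are $O(\log n)$ levels. By Lemma 7 and a union bound, it remains to show that the biases and the terms $\sqrt{\delta_lV}+V'$ sum to $O(r)$. Below, $\delta=\delta_l$.

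*Case $k=1$.* Here $\log n/n\le r^2$ and $\log n/(nm)=r^{2+1/\beta}$. Also $1/n\le h_l\le\delta$. The bias at level $l$ is at most $Ch_l^\beta\delta^{1-\beta}=Cr\delta^{1/2}$. Further,
$$
\delta V\le2r^2\delta^{1/(2\beta)},\qquad V'\le r\delta^{1/(2\beta)}+n^{1/20}r^2 .
$$
The powers of $\delta$ sum geometrically. Since $r\le(\log n/n)^{2/5}$, the last term sums to $o(r)$.

*Case $k=2$.* Here $\log n/n\le r^2$, $\log n/(nm)\le r^{5/2}$ and $\log n/(nm^2)=r^3$. Write $z=r/\delta$, and drop the index from $b_l,b_l',\theta_l$. Then
$$
z^{7/24}\le\theta\le1,\qquad \theta\ge z^{1/4}\delta^{1/24},\qquad r\le b'\le b\le\delta .
$$
The bias operator is
$$
\begin{aligned}
&I-(\Pi_b\otimes\Pi_{b'}+\Pi_{b'}\otimes\Pi_b-\Pi_b\otimes\Pi_b)\\
&\qquad=(I-\Pi_b)\otimes(I-\Pi_b)+(I-\Pi_{b'})\otimes\Pi_b+\Pi_b\otimes(I-\Pi_{b'}).
\end{aligned}\tag{11}
$$
Apply the second-order Taylor bound in each variable. The bias at level $l$ is at most
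$$
C(b^4\delta^{-3}+b'^2\delta^{-1})\le C\delta\theta^4\le Cr(\delta^{1/6}+z^{1/6}).
$$
For each of the three fits,
$$
\delta V\le\delta r^2+2r^{5/2}\theta^{-2}+r^2z\theta^{-3}\le3r^2(\delta^{5/12}+z^{1/8}),
$$
$$
V'\le\frac{r^3}{bb'}+3n^{1/10}r^{3/2}\le rz+3n^{1/10}r^{3/2}.
$$
Positive powers of $\delta$ and of $z$ have bounded sums over the dyadic values $r\le\delta\le1$. Since $r\le(\log n/n)^{1/3}$, the last term sums to $o(r)$. ∎
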